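\documentclass[12pt]{article}
\usepackage{times,amssymb,amsmath,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\Large\bf The exact sample size of structure learning via unstructured kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
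In statistical learning, a popular way to find the informative variables is to fit one kernel machine that treats all directions alike, and then to rank the variables by their gradient norms. This paper determines how many observations any approach of this type needs when the dimension $p$ is large. The results cover every loss function, radial kernel and thresholding rule at once, because they apply to all scores computed from the Gram matrix, the responses and the column under examination. For standard Gaussian covariates and an arbitrary response depending on a fixed number of them, each informative variable has an order $m\in\{0,1,\ldots,\infty\}$, defined through moments indexed by trees. If $m$ is finite, selection undergoes a zero--one transition at $n=(p^m\log p/I_m)^{1/(m+1)}$ with an explicit constant $I_m$. If $m$ is infinite, $n$ must be proportional to $p$. Every order occurs, and a single model-free procedure attains all the finite-order thresholds, constants included. The corresponding threshold for forward selection and a lower bound for higher-order gradients are also established.
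\end{abstract}

\section{Introduction}

In statistical learning, the response often depends on a few of many recorded variables, and identifying them comes before any further modeling. Marginal screening \citep{FanLv,LiZhongZhu} is fast, but it cannot see a variable that matters only jointly with others. Searching over subsets finds a fixed number of variables from $O(\log p)$ observations \citep{Comminges}, at a cost exponential in that number. Kernel methods have been developed to obtain the advantages of both, either by penalizing gradient functions \citep{Rosasco} or by eliminating features recursively \citep{Dasgupta}.

The simplest proposal is due to \citet{HeWangLv} for the squared loss and to \citet{HeGeFeng} for a general convex loss. They fit one unstructured kernel M-regression and threshold the empirical norms of its partial derivatives. The method is meant to detect marginally noninformative variables, it is run with $n=500$ and $p=10^5$, and its error bound displays $p$ only through $\log p$. However, that bound requires the target to lie in the reproducing kernel Hilbert space and to satisfy an approximation condition, and the constants involved are not tracked as $p$ grows. It has therefore remained unclear which variables can be found in this way when $p\gg n$, and how much a better loss, kernel or score could help.

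Recently, several sufficient conditions with explicit dependence on $p$ have appeared. \citet{LiuRuan} recover a pure interaction of $s$ variables from about $p^{2(s-1)}\log p$ observations by learning a metric. \citet{Zhu25,Zhu26} show that the gradients of kernel ridge regression reveal the low-degree part of the target, and the reweighted method of \citet{Zhu25} handles a pure interaction with $p^{s-1+\delta}$ observations. These are guarantees for particular algorithms. In the other direction, rotation-invariant learners are known to need $\Omega(p)$ observations for prediction \citep{Ng,Ghosh}. This does not settle selection, since the same learners can select main effects from $O(\log p)$ observations.

This paper gives matching upper and lower bounds for the whole approach, under a standard Gaussian design and with no condition on the form of the response. The starting point is that a gradient score sees the data only through the Gram matrix, the responses and one column of the design. We compute how much information these contain. There are four main contributions.
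\begin{enumerate}
\item[(i)] Each informative variable is assigned an order $m$ and a constant $I_m$. Below $(p^m\log p/I_m)^{1/(m+1)}$ observations, every score ranks a diverging number of noise variables at least as high as that variable, with probability tending to one. For example, the threshold is $\pi\sqrt{p\log p}$ for $y=\sign(x_1x_2)$, and it is proportional to $p$ for $y=\sign(x_1x_2x_3)$.
\item[(ii)] One procedure, which does not know the model, attains every finite-order threshold with the exact constant. Its cost is essentially that of evaluating the gradient scores.
\item[(iii)] The exact trade-off between the sample size and the number of retained noise variables is obtained. In particular, when $p\ge n^2$ an unstructured kernel can select only the variables that marginal screening can.
\item[(iv)] If the selected variables are fed back into the score, only the scales $\log p$, $\sqrt{p\log p}$ and $p$ remain, with sharp constants for the first two. Gradients of any fixed order still require $\Omega(p)$ observations in some models.
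\end{enumerate}

Several ingredients have a history. The scale $\sqrt p$ is familiar from signal detection in regression \citep{Ingster}. Path polynomials in the Gram matrix were used for $n\ll p$ by \citet{KongValiant}, and tree polynomials by \citet{MontanariWein} and \citet{Niu} in other problems. Conditional Hermite moments underlie the analysis of multi-index models by \citet{Damian}. Our fixed-point equation is a weak-signal form of state evolution \citep{Barbier}, and the subspace used for infinite order is close to the staircase structure of \citet{Troiani}. The proofs also use the cavity method \citep{Talagrand} and the erasure interpolation of coding theory \citep{Measson}. The main new step is a bound on posterior overlaps in the positive semidefinite order. It is precise enough to evaluate an information of size $\log p$, although the Gram matrix may carry polynomially more information about the other variables.

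Section 2 defines the class of rules and the order of a variable. Section 3 constructs the optimal procedure, and Section 4 describes its computation. The theorems are stated in Section 5 and illustrated in Section 6. Section 7 discusses their scope. Complete proofs follow in the Supplementary Material.

\section{Preambles and Methodology}

\subsection{A rich family of selection rules}

Let $(\bx_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(\bx,y)$, where $\bx=(x_1,\ldots,x_p)^T$ and $y$ takes values in a Euclidean space of fixed dimension. All limits are taken as $p\to\infty$, with $n$ depending on $p$. Two assumptions are in force throughout.

\medskip
\noindent{\bf Assumption 1:} The covariates satisfy $\bx\sim N(0,\bI_p)$.

\noindent{\bf Assumption 2:} The conditional law of $y$ given $\bx$ depends only on $\bx_{\A^*}$, for a set $\A^*$ of size $s$ that is minimal with this property. The law of $(\bx_{\A^*},y)$ does not change with $p$.
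\medskip

No smoothness, moment or noise condition is imposed on $y$. A variable on which the conditional mean, a conditional quantile or the Bayes classifier depends belongs to $\A^*$, so the lower bounds apply to the target of any loss.

Let $\bX\in\R^{n\times p}$ be the design matrix, $\bX_l$ its $l$th column, $\by$ the responses and $\bG=\bX\bX^T$. An \emph{unstructured score} has the form
\[
S_l=S(\bG,\by,\bX_l),\qquad l=1,\ldots,p.
\]
An \emph{unstructured selector} is a random set $\widehat\A$ with $P(l\in\widehat\A\mid\bX,\by)=\Phi(\bG,\by,\bX_l)$. The measurable functions $S$ and $\Phi$ may depend on $n$, $p$ and the true model, but not on $l$. Their computational cost is unrestricted. The family contains the following methods.
\begin{description}
\item (i) {\bf Gradient norms.} For a kernel $K(\mathbf u,\mathbf v)=\kappa(\|\mathbf u-\mathbf v\|^2)$ and any loss, the coefficients of the fit $\widehat f=\sum_j\widehat\alpha_jK(\bx_j,\cdot)$ are functions of $(\bG,\by)$. This remains true with the median bandwidth or cross-validated tuning. Since
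\[
\partial_l\widehat f(\bx_i)=2\sum_j\widehat\alpha_j\kappa'(\|\bx_i-\bx_j\|^2)(x_{il}-x_{jl}),
\]
the score $\|\partial_l\widehat f\|_n^2=n^{-1}\sum_i\{\partial_l\widehat f(\bx_i)\}^2$ of \citet{HeGeFeng} is unstructured. The same holds for inner-product kernels.
\item (ii) {\bf Deletion and permutation scores.} Deleting variable $l$ replaces $\bG$ by $\bG^{(l)}=\bG-\bX_l\bX_l^T$, and permuting it makes a similar change. Any resulting change in a kernel objective or a validation error is an unstructured score.
\item (iii) {\bf Screening scores.} All marginal scores are included, as is the projection score $|\bX_l^T\bG^{-1}\by|$ of \citet{WangLeng}.
\item (iv) {\bf Rotation-equivariant learners.} Suppose that an orthogonal transformation of the inputs transforms the fitted function accordingly, in distribution. Fully connected networks trained by gradient descent from Gaussian weights have this property \citep{Ng}. The pair $(\bG,\bX_l)$ determines the inputs and the $l$th coordinate vector up to a common orthogonal map. Hence thresholding the gradient norms at a given level is an unstructured selector.
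\end{description}

\subsection{The order of a variable via tree moments}

Fix $l\in\A^*$. Write $v=x_l$, $\xi=(y,v)$ and $z=\bx_{\A^*\setminus\{l\}}\in\R^k$, where $k=s-1$. Let $\T_m$ be the set of trees on the vertices $\{0,\ldots,m\}$, and attach an independent copy $(\xi_a,z_a)$ to each vertex. For $T\in\T_m$ define
\[
\tau_T=E\Big[\prod_{\{a,b\}\in T}z_a^Tz_b\ \Big|\ \xi_0,\ldots,\xi_m\Big].
\]
With $I(\cdot\,;\cdot)$ denoting mutual information, put
\begin{equation}\label{eq:Im}
I_0=I(v;y),\qquad I_m=\frac1{2(m+1)!}\sum_{T\in\T_m}E\Var(\tau_T\mid y_0,\ldots,y_m)\quad(m\ge1).
\end{equation}
The \emph{order} $m_l$ is the least $m$ with $I_m>0$, and it is infinite if there is none. Thus order zero means marginal dependence. Otherwise, the order is the number of edges in the smallest tree whose moment is affected by variable $l$. For $m=m_l<\infty$ and $\beta\in[0,1)$, define
\begin{equation}\label{eq:nstar}
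n_l^*(\beta)=\Big\{\frac{(1-\beta)\,p^m\log p}{I_m}\Big\}^{1/(m+1)},\qquad n_l^*=n_l^*(0).
\end{equation}

\begin{example}\label{ex:xor}
Let $y\in\{-1,1\}$ and $E(y\mid\bx)=\psi(x_1x_2)$, where $\psi$ is odd, nondecreasing and not identically zero. This includes the logistic model. Each variable is independent of $y$, while $\zeta=E(z\mid\xi)=yE\{z\psi(vz)\mid v\}$ is not zero. The order is one and $I_1=(E\zeta^2)^2/4$. For $y=\sign(x_1x_2)$ we have $\zeta^2=2/\pi$, so $n_l^*=\pi\sqrt{p\log p}$.
\end{example}

\begin{example}\label{ex:star}
Let $m\ge2$, $e_j=\sign(x_j)$, $0<\theta\le1/(m+1)$, $y\in\{-1,1\}$ and
\[
E(y\mid\bx)=\theta\,(e_1+\cdots+e_m+e_1e_2\cdots e_{m+1}).
\]
For $l=m+1$, the conditional moments of $z$ of degree below $m$ do not involve $v$. Hence the first trees to contribute are the $m+1$ stars with $m$ edges. For each of them, $|\tau_T-E(\tau_T\mid y_0,\ldots,y_m)|=m!\,\theta^{m+1}(2/\pi)^m$. The order is $m$, and $I_m=m!\,\theta^{2m+2}(2/\pi)^{2m}/2$.
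\end{example}

\begin{example}\label{ex:parity}
Replace $x_1x_2$ in Example \ref{ex:xor} by $x_1\cdots x_s$ with $s\ge3$. Changing the signs of two coordinates of $z$ shows that $E(z\mid\xi)=0$. Every tree with an edge has a leaf, so all these tree moments vanish and the order is infinite.
\end{example}

\section{The Proposed Framework}

The procedure tests whether the quantities in \eqref{eq:Im} vanish, using a countable dictionary of tests. Let $\gamma$ be the standard normal law. By a step function we mean a finite rational combination of indicators of boxes with rational corners. Given $\beta\in[0,1)$, set $t_p=(1-\beta)\log p+\log\log p$ and write $\xi_{il}=(y_i,x_{il})$.

A test of order zero is given by a step function $f(y,v)$. With $h=f-\log\int e^{f(y,v)}\gamma(dv)$, it selects $l$ if $\sum_ih(\xi_{il})>t_p$.

A test of order $m\ge1$ is given by an integer $B>m$ and step functions $f_T(\xi_0,\ldots,\xi_m)$, $T\in\T_m$. They are centered as $h_T=f_T-\int f_T\prod_a\gamma(dv_a)$. The test is run only if $n\ge\sqrt p$. It takes $n'=\min\{n,\lfloor p^{(m+1)/(m+2)}\rfloor\}$ and forms $B$ consecutive blocks of $\lfloor n'/B\rfloor$ observations. Let $\mathcal I$ be the set of tuples $i_0<\cdots<i_m$ lying in distinct blocks, and write $h_T(\mathbf i)=h_T(\xi_{i_0l},\ldots,\xi_{i_ml})$. Compute
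\begin{equation}\label{eq:stat}
V_l=\sum_{\mathbf i\in\mathcal I}\sum_{T\in\T_m}h_T(\mathbf i)\prod_{\{a,b\}\in T}\bG^{(l)}_{i_ai_b},\qquad
\widehat\sigma_l^2=p^m\sum_{\mathbf i\in\mathcal I}\Big\{\frac1B+\sum_{T\in\T_m}h_T(\mathbf i)^2\Big\}.
\end{equation}
The test selects $l$ if $V_l>(\sqrt{2t_p}+2)\widehat\sigma_l$.

Enumerate all these tests in any fixed way. The proposed estimate $\widehat\A_\beta$ consists of the variables selected by at least one of the first $J_p$ tests. It is an unstructured selector, and it uses neither $s$ nor the orders nor the law of $y$.

\section{Computational Issues}

\subsection{Computing algorithms}

Each $h_T$ is a finite sum of products of functions of single observations. For one such product and one choice of blocks, the sum in \eqref{eq:stat} is evaluated by removing leaves one at a time. This takes $m$ matrix--vector products with blocks of $\bG^{(l)}$. The sum defining $\widehat\sigma_l^2$ factorizes over blocks. Thus each test costs $O(n^2p)$ operations for all variables together, with a constant depending on the test. This is also the cost of forming $\bG$ or of evaluating all gradient norms.

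\subsection{Tuning procedure}

The exponent $\beta$ specifies the tolerated number $p^\beta$ of false selections, and $\beta=0$ is used for exact recovery. The number $J_p$ only has to tend to infinity slowly enough. The proof of Theorem \ref{thm:upper} gives a choice that depends on the dictionary alone. Any slower divergent choice also works, so the total cost can be kept at $O(n^2p\log p)$.

\section{Statistical Properties}

\subsection{The information available to an unstructured kernel}

Fix $l\in\A^*$. Let $P$ be the law of the data, and let $P^\circ$ be the law after $\bX_l$ is replaced by an independent standard Gaussian column. Let $\iota_l$ be the log-likelihood ratio of $P$ to $P^\circ$ based on $(\bG,\by,\bX_l)$. Its mean is $E\iota_l=I(\bX_l;\bG^{(l)},\by)$.

\begin{theorem}\label{thm:info}
Suppose that $m=m_l<\infty$ and $I_mn^{m+1}/(p^m\log p)\to\mu\in(0,\infty)$. Then $\iota_l/\log p\to\mu$ in probability under $P$. If $m_l=\infty$, there are constants $c,C>0$ such that $E\iota_l\le Cn/p$ whenever $n\le cp$.
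\end{theorem}

Theorem \ref{thm:info} identifies the evidence for variable $l$ to first order. Standing out among $p$ noise variables requires evidence $\log p$, which leads to \eqref{eq:nstar}.

\subsection{Theoretical property of sparse learning}

\begin{theorem}[Impossibility]\label{thm:lower}
Fix $\beta\in[0,1)$, $\eta\in(0,1)$ and $l\in\A^*$. Suppose that $m_l<\infty$ and $n\le(1-\eta)n_l^*(\beta)$, or that $m_l=\infty$ and $n\le c_1p$, where $c_1>0$ depends only on $s$ and $\beta$.
\begin{itemize}
\item[(a)] For every unstructured score, $p^{-\beta}\,\#\{j\notin\A^*:S_j\ge S_l\}\to\infty$ in probability.
\item[(b)] For every unstructured selector with $E|\widehat\A\setminus\A^*|\le p^\beta$, we have $P(l\in\widehat\A)\to0$.
\end{itemize}
\end{theorem}

Part (a) concerns the ranking itself. It therefore covers every way of choosing a threshold, including the stability criterion used by \citet{HeGeFeng}. It also holds for the compactly supported design obtained by truncating each covariate at $\pm3\sqrt{\log p}$, because for $n\le p$ this changes the sample with probability $o(1)$.

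\begin{theorem}[Attainment]\label{thm:upper}
There is a sequence $J_p\to\infty$, depending only on the dictionary, for which the following holds in every model and for all $\beta\in[0,1)$ and $\eta>0$.
\begin{itemize}
\item[(a)] For any sample size, $E|\widehat\A_\beta\setminus\A^*|=o(p^\beta)$.
\item[(b)] If $m_l<\infty$ and $n\ge\max\{(1+\eta)n_l^*(\beta),\eta\log p\}$, then $P(l\in\widehat\A_\beta)\to1$.
\end{itemize}
Moreover, every model has a constant $c_2$ and an unstructured selector, depending on the model, that recovers $\A^*$ with probability tending to one when $n\ge c_2p$.
\end{theorem}

When all orders are finite, Theorems \ref{thm:lower} and \ref{thm:upper} show that the best probability of exact recovery jumps from zero to one at $n=\max_ln_l^*$. Not knowing the model costs nothing, even in the constant. The condition $n\ge\eta\log p$ is there only for the case $I_0=\infty$. The last selector in Theorem \ref{thm:upper} shows that the scale $p$ is correct for infinite order, and it is not claimed to be efficient.

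Every positive order has a threshold much larger than $\sqrt p$, and the threshold for order zero is attained by marginal tests. Hence, when $p\ge n^2$, no loss function or radial kernel improves on the best marginal screening.

\subsection{Theoretical guarantees for interaction screening/forward selection}

For $\Cs\subset\A^*$ and $l\in\A^*\setminus\Cs$, let $m_{l|\Cs}$ and $n^*_{l|\Cs}$ be the order and threshold of $l$ when $(y,\bx_\Cs)$ is regarded as the response. For infinite order, set $n^*_{l|\Cs}=p$.

First consider scores $S(\bG,\by,\bX_{l_1},\ldots,\bX_{l_r})$ for tuples of variables. The empirical norms of the $r$th-order gradient functions are of this form, and \citet{HeGeFeng} use $r=2$ for interaction selection and model identification.

\begin{theorem}[Higher-order gradients]\label{thm:higher}
Consider a tuple of active variables containing $l$, and let $\Cs$ be the set of its entries different from $l$. Suppose that $m_{l|\Cs}<\infty$ and $n\le(1-\eta)n^*_{l|\Cs}$ for some $\eta>0$, or that $m_{l|\Cs}=\infty$ and $n\le cp$ for a small constant $c$. For every score, the number of noise variables that can replace $l$ in the tuple without lowering its score tends to infinity in probability. In Example \ref{ex:parity} with $s\ge r+2$, this holds for all active tuples whenever $n\le cp$.
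\end{theorem}

Next consider a \emph{forward procedure}. It starts from $\Cs=\emptyset$ and ranks the variables outside $\Cs$ by a score $S_\Cs(\bG,\by,\bX_\Cs,\bX_l)$, breaking ties at random. It then stops, or adds some of the top-ranked variables to $\Cs$ and repeats. Define
\[
n^{\rm fw}=\max_{\Cs\subsetneq\A^*}\ \min_{l\in\A^*\setminus\Cs}n^*_{l|\Cs}.
\]

\begin{theorem}[Forward selection]\label{thm:forward}
For large $p$, $n^{\rm fw}$ equals $c\log p$, $c\sqrt{p\log p}$ or $p$, where $c$ depends on the model. Fix $\eta\in(0,1)$. In the first two cases, every forward procedure recovers $\A^*$ with probability tending to zero if $n\le(1-\eta)n^{\rm fw}$. Iterating the proposed procedure recovers it with probability tending to one if $n\ge\max\{(1+\eta)n^{\rm fw},\eta\log p\}$. In the third case, a sample size proportional to $p$ is necessary and sufficient.
\end{theorem}

Feedback thus lowers the requirement in Example \ref{ex:star} to $O(\log p)$. It gives no improvement in Example \ref{ex:xor}, and it leaves the linear scale in Example \ref{ex:parity}.

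\section{Numerical Illustration}

Table \ref{tab} evaluates the formulas for $y=\sign(x_1x_2)$ at the dimensions used by \citet{HeGeFeng}, whose sample size is $n=500$. The entries are leading-order theoretical values and not simulation results. In all four cases the available evidence is below $\log p$, although the model has no noise and only two active variables.

\begin{table}[ht]
\centering
\caption{Leading-order evidence and threshold for $y=\sign(x_1x_2)$.}\label{tab}
\begin{tabular}{lrrrr}
\hline
$p$ & 5000 & 10000 & 50000 & 100000\\
\hline
Evidence $I_1n^2/p$ at $n=500$ & 5.07 & 2.53 & 0.51 & 0.25\\
Required evidence $\log p$ & 8.52 & 9.21 & 10.82 & 11.51\\
Threshold $\pi\sqrt{p\log p}$ & 648 & 953 & 2311 & 3371\\
\hline
\end{tabular}
\end{table}

\section{Discussion}

Unstructured kernels do allow model-free selection of jointly informative variables with $n\ll p$. The price is a sample size on one of the scales $p^{1/2},p^{2/3},p^{3/4},\ldots$, up to logarithms, and some variables cannot be reached at any sublinear size. The obstruction is a lack of information, so more computation does not remove it. To do better, a method must use the coordinates in other ways. Coordinatewise penalties, $\ell_1$ kernels, repeated reweighting or elimination, and exhaustive search all do so, and they lie outside our lower bounds. The theory is proved for independent Gaussian covariates and fixed sparsity. Correlated or non-Gaussian designs, growing sparsity and the exact constant at infinite order are left open.

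\section*{Supplementary Material}

Below, $c$ and $C$ are positive constants that may change between lines, and the dimension is taken large. We write $\|\cdot\|$ for the Euclidean or operator norm and $\preceq$ for the positive semidefinite order.

\subsection*{S1\quad Standard tools}

\begin{itemize}
\item[(T1)] A polynomial $f$ of degree at most $r$ in independent standard Gaussians satisfies $\|f\|_{L^K}\le(K-1)^{r/2}\|f\|_{L^2}$ for $K\ge2$ \citep{Janson}.
\item[(T2)] If $Y$ is a nonzero homogeneous multilinear Gaussian polynomial of degree $r\ge2$ and $\Upsilon=\|\nabla Y\|^2/r$, then $E[Yf(Y)]=E[\Upsilon f'(Y)]$ for Lipschitz $f$. Also $\Var\Upsilon\le\kappa_4(Y)/3$, where $\kappa_4$ is the fourth cumulant \citep[Chapters 2 and 5]{NP}.
\item[(T3)] The singular values of an $a\times b$ standard Gaussian matrix, $a\le b$, are within $\sqrt a+t$ of $\sqrt b$ with probability at least $1-2e^{-t^2/2}$ \citep{DS}.
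\item[(T4)] If $U_1,U_2\in\R^{d\times k}$ are independent uniform orthonormal frames and $Q=U_1^TU_2$, then $\det(\bI-Q^TQ)$ has Wilks' distribution. It is a product of independent ${\rm Beta}((d-k-i+1)/2,k/2)$ variables, $i=1,\ldots,k$ \citep{Muirhead}.
\item[(T5)] For a uniform orthonormal pair $\theta_1,\theta_2\in\R^N$, $|\Cov(f(\theta_1),f(\theta_2))|\le\Var f(\theta_1)/(N-1)$. Indeed, the spherical Radon transform has eigenvalue $0$ in odd degrees and $(-1)^i\prod_{j\le i}\frac{2j-1}{N+2j-3}$ in degree $2i$; see \citet{KR}, who use it for a related sampling problem.
\item[(T6)] Mutual information is the limit of its values along refining finite quantizations that generate the Borel sets. Also $I(v;y)=\sup_f\{Ef-\log E_\otimes e^f\}$ over bounded $f$, where $E_\otimes$ refers to the product of the marginals \citep{Gray}.
\end{itemize}

\subsection*{S2\quad Upper bounds on the information}

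We first study an auxiliary experiment. Let $z\sim N(0,\bI_k)$ with $k\ge1$, let $\xi$ be any label with finitely many values, and put $L(\xi,z)=P(\xi\mid z)/P(\xi)$. Draw a uniform frame $U\in\R^{d\times k}$, independent $w_i\sim N(0,\bI_d)$, and labels $\xi_i$ given $z_i=U^Tw_i$. The data are $\D_N=(\bW,\boldsymbol\xi)=(w_i,\xi_i)_{i\le N}$, where $N\le n$. Let $P_0$ be the product of the laws of $\bW$ and $\boldsymbol\xi$. Let $U_1,U_2$ be independent posterior draws of $U$, put $Q=U_1^TU_2$, and write $\langle\cdot\rangle$ for posterior averages. Set $\alpha=n/d$ and $\rho=\alpha+d^{-1/2}$. Constants in Lemmas \ref{lem:overlap}--\ref{lem:moment} never depend on the law of the labels.

Let $H_r(z)\in\R^{k^r}$ be the Hermite tensors, defined by $e^{a^Tz-\|a\|^2/2}=\sum_rH_r(z)^Ta^{\otimes r}/r!$. If $z,z'$ are jointly Gaussian standard vectors with $Ezz'^T=Q$, Mehler's formula reads
\begin{equation}\label{eq:mehler}
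Ef(z)g(z')=\sum_r\frac1{r!}E[fH_r]^TQ^{\otimes r}E[gH_r].
\end{equation}
The coefficients of $L(\xi,\cdot)$ are $\zeta_r(\xi)=E[H_r(z)\mid\xi]$. Jensen's inequality gives $E\|\zeta_r\|^2/r!\le\binom{r+k-1}r$, and hence
\[
0\le\Psi(Q):=\sum_r\frac1{r!}E_\xi[\zeta_r^TQ^{\otimes r}\zeta_r]\le(1-\|Q\|)^{-k}.
\]
Nonnegativity holds by \eqref{eq:mehler}, because $L\ge0$.

\begin{lemma}\label{lem:overlap}
Let $n\le cd$. Then (a) $I(\bW;\boldsymbol\xi)\le C(1+n^2/d)$; (b) $I(\bW;\boldsymbol\xi)\le Cn/d$ if $\zeta_1=0$; and (c) $E[\|Q\|^K(1-\|Q\|)^{-b}]\le C_{K,b}\,\rho^K$ for fixed $K,b\ge0$.
\end{lemma}

\begin{proof}
Put $u=\|Q\|$ and $g=-\log(1-u^2)$. Let $E_{\rm pr}$ refer to two independent uniform frames. Since $1-u^2\ge\det(\bI-Q^TQ)$, (T4) gives $E_{\rm pr}e^{dg/4}\le C$. Moreover, $-\log(1-u)\le g+\sqrt g$, so for $kn\le d/16$,
\[
\Psi(Q)^N\le\exp(4k^2n^2/d+dg/8).
\]
The density $\Lambda$ of $\D_N$ relative to $P_0$ satisfies $E_0\Lambda^2=E_{\rm pr}\Psi^N$. Now (a) follows from $I(\bW;\boldsymbol\xi)\le\log E_0\Lambda^2$.

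If $\zeta_1=0$, then $\Psi\le(1-u)^{-k}-ku\le e^{Cg}$. Jensen's inequality gives $E_{\rm pr}\Psi^N\le(E_{\rm pr}e^{dg/4})^{4Cn/d}$, which proves (b).

Finally, the Cauchy--Schwarz inequality gives
\[
P(g>t)=E_0[\Lambda\langle1_{g>t}\rangle]\le(E_{\rm pr}[1_{g>t}\Psi^N])^{1/2}\le C\exp(2k^2n^2/d-dt/16).
\]
Thus $d(g-32k^2\alpha^2)_+$ has a uniformly exponential tail. Since $u^K(1-u)^{-b}\le2^bg^{K/2}e^{bg}$, (c) follows.
\end{proof}

In the next two lemmas $n\le d^{1-\epsilon}$ for a fixed $\epsilon>0$. By Lemma \ref{lem:overlap}(c), for each $b$ and all sufficiently large constants $K$,
\begin{equation}\label{eq:trunc}
E\sum_{r>K}r^b\|Q\|^r\le C\rho^K\le Cd^{-4}.
\end{equation}
Take $j$ new observations $(w_i',\xi_i')$, whose finite labels may follow a different law from the old ones. Let $P_*$ be the law under which they follow $P_0$ independently of $\D_N$, while $\D_N$ keeps its true law. The true joint law has density $\ell=\langle\prod_{i\le j}L(\xi_i',U^Tw_i')\rangle$ relative to $P_*$.

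\begin{lemma}\label{lem:pred}
For fixed $j$ and $\delta>0$, we have $E_*\ell^2\le C$ and $P_*(|\ell-1|>\delta)\le Cd^{-4}$.
\end{lemma}

\begin{proof}
Let $\ell^{(r)}$ be the Hermite component of $\ell$ of degree $r$ in $(w_1',\ldots,w_j')$, so that $\ell^{(0)}=1$. By \eqref{eq:mehler},
\[
E_{w'}(\ell^{(r)})^2\le\langle\|Q\|^r\rangle b_r,\qquad b_r=\sum_{r_1+\cdots+r_j=r}\prod_i\frac{\|\zeta_{r_i}(\xi_i')\|^2}{r_i!}.
\]
Here $b_r$ is independent of $\D_N$, has mean at most $\binom{r+jk-1}r$, and for fixed $r$ has bounded moments of every order by Jensen's inequality. Summing over $r$ and using Lemma \ref{lem:overlap}(c) proves the first claim. By \eqref{eq:trunc}, $E_*(\sum_{r>K}\ell^{(r)})^2\le Cd^{-4}$. For $1\le r\le K$, (T1) gives $E_*|\ell^{(r)}|^{2K}\le CE\|Q\|^{K}\le Cd^{-4}$. Markov's inequality finishes the proof.
\end{proof}

Regard $\zeta_{r+1}$ as a $k\times k^r$ matrix and define
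\[
F(q)=\sum_{r\ge0}\frac1{r!}E[\zeta_{r+1}\,q^{\otimes r}\zeta_{r+1}^T].
\]
This map is increasing on positive semidefinite matrices, and $\|F(q)\|\le k(1-\|q\|)^{-k-1}$. For $\alpha\le\alpha_0:=2^{-k-2}/k$, the iterates of $\alpha F$ started at zero therefore increase to a solution of $q=\alpha F(q)$ with $\|q\|\le1/2$. From now on $q$ denotes this solution. Its eigenvalues may be different powers of $\alpha$. The following lemma respects each of these scales, down to an additive error $O(1/d)$.

\begin{lemma}\label{lem:moment}
For fixed $j\ge1$ and $\delta>0$, and all $N\le n$,
\[
M_j:=EQ^{\otimes j}\preceq(1+\delta)q^{\otimes j}+Cd^{-1}\bI.
\]
\end{lemma}

\begin{proof}
We show by induction on $h$ that the bound holds, for all $j$, $\delta$ and $N$, with $e_h=\alpha^h+1/d$ in place of $1/d$. The case $h=0$ is trivial, and $h\ge1/\epsilon$ gives the lemma. Assume the bound for $h$. Fix a unit vector $a\in\R^{k^j}$ and a small $\delta$.

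\emph{Step 1: projection.} Let $\Pi$ project onto the span of $w_1,\ldots,w_N$. Write $Q=Q_\parallel+Q_\perp$ with $Q_\parallel=U_1^T\Pi U_2$. The posterior is invariant under the orthogonal maps that fix this span pointwise. Apply a uniform such map to $U_2$. Then $Q_\parallel$ is unchanged, while the entries of $Q_\perp$ have conditional mean zero and variance at most $1/(d-N)$. Both matrices have norm at most one, so $M_j=EQ_\parallel^{\otimes j}+O(1/d)$.

With $\bZ=\bW U$ and $\mathbf t=\langle\bZ^{\otimes j}\rangle a$, we have
\[
a^T\langle Q_\parallel^{\otimes j}\rangle a=\mathbf t^T\{(\bW\bW^T)^{-1}\}^{\otimes j}\mathbf t.
\]
The left side is at most one. By (T3), $\bW\bW^T\succeq(1-\delta)d\,\bI$ outside an event of probability $e^{-cd}$. The entries of $\mathbf t$ are $E[a^T(z_{i_1}\otimes\cdots\otimes z_{i_j})\mid\D_N]$. Those with a repeated index number $O(N^{j-1})$ and have bounded second moments. Hence
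\begin{equation}\label{eq:step1}
a^TM_ja\le(1-\delta)^{-j}\alpha^jE\widehat f^{\,2}+C/d,
\end{equation}
where $f=a^T(z_1\otimes\cdots\otimes z_j)$ and $\widehat f=E[f\mid\D_N]$. If $N<j$, only the last term is present and we are done.

\emph{Step 2: removing observations.} Treat the first $j$ observations as new, and let $\langle\cdot\rangle$ and $Q$ refer to the other $N-j$. Then $\widehat f=\omega/\ell$ with $\omega=\langle f\prod_{i\le j}L(\xi_i,U^Tw_i)\rangle$. The event $\{\ell<1-\delta\}$ is no more likely under $P$ than under $P_*$, and $E\widehat f^{\,4}\le Ef^4\le C$. By Lemma \ref{lem:pred},
\begin{equation}\label{eq:step2}
E\widehat f^{\,2}\le(1-\delta)^{-1}E_*\omega^2+C/d.
\end{equation}
Put $\chi_r(\xi)=E[zH_r(z)^T\mid\xi]$ and $\widetilde F(Q)=\sum_rE_\xi[\chi_rQ^{\otimes r}\chi_r^T]/r!$. Formula \eqref{eq:mehler} gives $E_*\omega^2=a^TE[\widetilde F(Q)^{\otimes j}]a$. The Hermite recurrence gives, for $u\in\R^k$,
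\begin{equation}\label{eq:rec}
\chi_r^Tu=\zeta_{r+1}^Tu+r\Sym(u\otimes\zeta_{r-1}),
\end{equation}
where $\Sym$ projects onto symmetric tensors. In particular, $E\|\chi_r\|^2/r!$ grows polynomially in $r$.

Expand $E[\widetilde F(Q)^{\otimes j}]$. It is a positive combination of terms $E_\xi[\chi M_r\chi^T]$, where $\chi=\bigotimes_i\chi_{r_i}(\xi_i)$ and $r=\sum_ir_i$. The terms with $r>K$ total $O(1/d)$ by \eqref{eq:trunc}. Applying the induction hypothesis to the others yields
\begin{equation}\label{eq:step3}
E_*\omega^2\le(1+\delta)a^T\widetilde F(q)^{\otimes j}a+Ce_h.
\end{equation}

\emph{Step 3: closing the recursion.} The projection $\Sym$ commutes with $q^{\otimes r}\succeq0$. So \eqref{eq:rec} implies
\[
u^T\widetilde F(q)u\le(1+\delta)u^TF(q)u+(1+\delta^{-1})(u^Tqu)\sum_{r\ge1}\frac{r^2}{r!}\|q\|^{r-1}E\|\zeta_{r-1}\|^2.
\]
The series is bounded, $\alpha F(q)=q$ and $\alpha\to0$. Hence $\alpha\widetilde F(q)\preceq(1+2\delta)q$. Combining this with \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3},
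\[
M_j\preceq(1-\delta)^{-j-1}(1+\delta)(1+2\delta)^jq^{\otimes j}+Ce_{h+1}\bI.
\]
As $\delta$ is arbitrary, the induction is complete.
\end{proof}

We return to the selection problem. Delete column $l$ of $\bX$ and multiply on the right by an independent uniform orthogonal matrix. The result $\bW$ follows the auxiliary experiment with $d=p-1$, and $\bW\bW^T=\bG^{(l)}$. By (T6), parts (a) and (b) of Lemma \ref{lem:overlap} extend to arbitrary labels, since quantization preserves $\zeta_1=0$. They are trivial when $k=0$.

\begin{lemma}\label{lem:finite}
If $1\le m=m_l<\infty$ and $n\le p^{1-\epsilon}$, then
\[
I(\bX_l;\bG^{(l)},\by)\le(1+o(1))I_mn^{m+1}/p^m+o(1).
\]
\end{lemma}

\begin{proof}
Here $v$ and $y$ are independent. Quantize them separately. By (T6), it suffices to bound $I(\bX_l;\bW,\by)$ uniformly over the quantization.

\emph{Step 1: interpolation.} Reveal the entries of $\bX_l$ at independent uniform times in $[0,1]$. The chain rule gives
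\begin{equation}\label{eq:chain}
I(\bX_l;\bW,\by)=n\int_0^1I(v';y',w',\D^t_{n-1})\,dt.
\end{equation}
Here $(v',y',w')$ is a new observation. In $\D^t_{n-1}$ each label $\xi^t$ is $(y,v)$ with probability $t$, and is $y$ alone otherwise. Let $q_t$ be the fixed point for this label.

Let $\ell$ and $\bar\ell$ be the densities in Lemma \ref{lem:pred} for the new labels $(y',v')$ and $y'$. By independence, $\bar\ell$ is the average of $\ell$ over $v'$. The integrand in \eqref{eq:chain} equals $E_*[\ell\log(\ell/\bar\ell)-\ell+\bar\ell]$. When both densities are within $\delta$ of one, the bracket is at most $(\ell-\bar\ell)^2/\{2(1-\delta)\}$.

On the complementary event $\mathcal E$, bound the bracket by $C\ell^{3/2}+\ell\log_+(1/\bar\ell)+\bar\ell$. We have $E_*\ell^2\le C$ and $E_*[\ell\log_+^2(1/\bar\ell)]=E_*[\bar\ell\log_+^2(1/\bar\ell)]\le1$. By H\"older's inequality, this event contributes at most $CP_*(\mathcal E)^{1/4}\le C/d$.

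Put $\Delta_r=\zeta_r(y,v)-E[\zeta_r(y,v)\mid y]$. By \eqref{eq:mehler}, \eqref{eq:trunc} and Lemma \ref{lem:moment},
\[
E_*(\ell-\bar\ell)^2=\sum_{r\ge1}\frac{E[\Delta_r^TM_r\Delta_r]}{r!}\le(1+\delta)\Omega(t)+\frac Cd,\qquad
\Omega(t):=\sum_{r\ge1}\frac{E[\Delta_r^Tq_t^{\otimes r}\Delta_r]}{r!}.
\]

\emph{Step 2: expansion in trees.} For $T\in\T_j$, place the tensor $\zeta_{\deg(a)}(\xi_a)$ at each vertex $a$ and contract along the edges. Call the resulting scalar $\widetilde\tau_T$, and let $\phi_T(t)$ be its second moment with labels $\xi^t$. Let $\phi_{T,a}(t)$ be the same second moment with the tensor at $a$ replaced by $\Delta_{\deg(a)}$.

Substitute $q_t=\alpha F(q_t)$ repeatedly into $\Omega(t)$. By monotone convergence, this gives a sum over rooted plane trees. A tree with $j$ edges has weight $\alpha^j/\prod_ac_a!$, where $c_a$ counts the children of $a$. Its nonroot vertices have $j!$ labelings, and a labeled tree has $\prod_ac_a!$ plane orderings. Therefore
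\[
\Omega(t)=\sum_{j\ge1}\frac{\alpha^j}{j!}\sum_{T\in\T_j}\phi_{T,0}(t).
\]
The scalar $\widetilde\tau_T$ is linear in each tensor, and $E[\Delta_r\mid y]=0$. Differentiating the revealing probability at each vertex thus gives $\phi_T'=\sum_a\phi_{T,a}$. Also $\phi_T(1)-\phi_T(0)=E\Var(\widetilde\tau_T\mid y_0,\ldots,y_j)$. By symmetry among the $j+1$ vertices,
\[
\frac12\int_0^1\Omega(t)\,dt=\sum_{j\ge1}\widetilde I_j\alpha^j,
\]
where $\widetilde I_j$ is \eqref{eq:Im} with $\widetilde\tau_T$ in place of $\tau_T$. This series has nonnegative terms and is at most $2^k$ at $\alpha=\alpha_0$. So the terms with $j>m$ total at most $C\alpha^{m+1}$.

\emph{Step 3: the leading coefficient.} As $v$ and $y$ are independent, quantization replaces $\widetilde\tau_T-E[\widetilde\tau_T\mid y_0,\ldots,y_j]$ by a conditional expectation of itself. It can only decrease $\widetilde I_j$, so we may now use the unquantized coefficients.

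The tensor $z^{\otimes r}$ is the sum, over partial pairings of its indices, of identity matrices on the pairs times a Hermite tensor on the other indices. A pair at vertex $a$ replaces two edges at $a$ by one edge that bypasses $a$, and the graph remains a forest. Hence $\tau_T-\widetilde\tau_T$ is a sum of products of quantities $\widetilde\tau_{T'}$, where each $T'$ has fewer edges than $T$. If all of these depend on the responses alone, then $\widetilde I_j=I_j$. Induction gives $\widetilde I_j=0$ for $j<m$ and $\widetilde I_m=I_m$. We conclude that
\[
I(\bX_l;\bW,\by)\le\frac{1+\delta}{1-\delta}\,n(I_m\alpha^m+C\alpha^{m+1})+C_\delta\frac nd.
\]
Let $\delta\to0$ slowly.
\end{proof}

\begin{lemma}\label{lem:infinite}
If $m_l=\infty$ and $n\le cp$, then $I(\bX_l;\bG^{(l)},\by)\le Cn/p$, with $c,C$ depending only on $s$.
\end{lemma}

\begin{proof}
For a tree $T$ rooted at $0$, possibly a single vertex, let $u_T$ be the conditional mean of $z_0\prod_{\{a,b\}\in T}z_a^Tz_b$ given its labels. Let $\V\subset\R^k$ be the smallest subspace that contains every $u_T$ almost surely. It is spanned by the vectors $E[fu_T]$, with $f$ a bounded function of the labels.

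Join $r$ rooted trees to a new root. The resulting $\tau_T$ depends only on the responses, and $u_T\in\V$. Multiply by bounded functions of the labels in the subtrees and integrate these labels out. For all $a_1,\ldots,a_r\in\V$ we obtain
\[
E\Big[\prod_ia_i^Tz\ \Big|\ y,v\Big]=E\Big[\prod_ia_i^Tz\ \Big|\ y\Big],\qquad E\Big[z\prod_ia_i^Tz\ \Big|\ y,v\Big]\in\V.
\]
Write $z=(z_\V,z_\perp)$ in an adapted orthonormal basis. Polynomials in $z_\V$ are dense in its $L^2$ space. The first identity, together with the independence of $v$ and $y$, therefore shows that $v$ is independent of $(y,z_\V)$. The second shows that $E[z_\perp\mid y,v,z_\V]=0$.

Reveal the coordinates $\bZ_\V$, and rotate the remaining $p-1-\dim\V$ coordinates uniformly to get $\bW'$. Then $\bG^{(l)}=\bZ_\V\bZ_\V^T+\bW'\bW'^T$, and
\[
I(\bX_l;\bG^{(l)},\by)\le I(\bX_l;\bW'\mid\by,\bZ_\V)\le I(\bW';\by,\bX_l,\bZ_\V).
\]
Apply Lemma \ref{lem:overlap}(b) with the label $(y,v,z_\V)$.
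\end{proof}

\subsection*{S3\quad The tree statistics}

\begin{lemma}\label{lem:tree}
Fix a test of order $m\ge1$ and let $n\ge\sqrt p$. In any model with at most $s$ active variables, for every variable $l$, $t\ge0$ and $K>0$,
\[
P\{|V_l-EV_l|>(t+2)\widehat\sigma_l\}\le2e^{-t^2/2}+C(1+t)p^{-K},
\]
where $C$ depends only on the test, $s$ and $K$. Moreover, $EV_l=0$ if $l\notin\A^*$, and $EV_l=|\mathcal I|\sum_TE[h_T\tau_T]$ if $l\in\A^*$.
\end{lemma}

\begin{proof}
Write $n$ for $n'$, and note that $\widehat\sigma_l^2\asymp p^mn^{m+1}$. We have $\bG^{(l)}_{ij}=z_i^Tz_j+\sum_cx_{ic}x_{jc}$, where $z=\bx_{\A^*\setminus\{l\}}$ and $c$ runs over the noise columns other than $l$. Expand the products in \eqref{eq:stat}. Group the terms by $T$ and by the disjoint nonempty edge sets $E_1,\ldots,E_b$ that use $b$ distinct noise columns. There are boundedly many groups.

\emph{Step 1: the groups with $b<m$.} If $b\ge1$, call a vertex odd when it has odd degree in some $E_i$. Each $E_i$ has such a vertex, so the terms have mean zero. This proves the formula for $EV_l$. For noise $l$, the mean vanishes because $h_T$ is centered.

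The number $u$ of odd vertices is at least $b+1$. Indeed, the map from an edge set to its set of odd-degree vertices is linear over $\mathbb F_2$, and it is injective on a tree. The images of $E_1,\ldots,E_b$ are thus linearly independent vectors of even weight supported on $u$ vertices.

Consider a moment of even order $K'$ of one group. By sign symmetry, a product of $K'$ terms has mean zero unless each column, and each observation at an odd vertex, occurs in at least two of the terms. The remaining products have bounded means, and their number is at most $C(p^{b/2}n^{m+1-u/2})^{K'}$. The $L^{K'}$ norm of the group is therefore at most
\[
Cp^{b/2}n^{m+1-(b+1)/2}=C(n/p)^{(m-b)/2}(p^mn^{m+1})^{1/2}.
\]
The same bound holds for the group with $b=0$ after centering, since each centered term must share an observation with another. Let $\widetilde V$ be the sum of the groups with $b=m$. As $n/p\le p^{-1/(m+2)}$, a large $K'$ gives $P(|V_l-EV_l-\widetilde V|>\widehat\sigma_l)\le Cp^{-K}$.

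\emph{Step 2: the main term.} Condition on the labels and put $Y=\widetilde V/\widehat\sigma_l$, which we may assume is nonzero. It is multilinear and homogeneous of degree $2m$ in the noise entries. Its monomials are distinct. Each corresponds to a connected bipartite graph on $m+1$ observations and $m$ columns, obtained by subdividing the edges of $T$. The term $1/B$ in \eqref{eq:stat} gives $EY^2\le1-c$.

The joint cumulant of four monomials vanishes unless every edge occurs in at least two of their graphs. Suppose, in addition, that every vertex occurs in exactly two graphs. Adjacent vertices then occur in the same two. By connectedness, the graphs split into two vertex-disjoint pairs, and the cumulant again vanishes. Thus a contributing quadruple uses at most $2(m+1)$ observations and $2m$ columns, with at least one strict inequality. This gives $\kappa_4(Y)\le C/n$.

By (T2), $E\Upsilon\le1-c$ and $\Var\Upsilon\le C/n$. So (T1) gives $\delta_0:=E(\Upsilon-1)_+\le Cp^{-K}$. We finish with an argument in the style of \citet{NV}. For $\psi(t)=E(Y-t)_+$, (T2) yields
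\[
t\psi(t)\le E[Y(Y-t)_+]=E[\Upsilon1_{Y>t}]\le-\psi'(t)+\delta_0.
\]
Integration gives $P(Y>t+1)\le\psi(t)\le e^{-t^2/2}+\delta_0t$. The same holds for $-Y$.
\end{proof}

We record a consequence for $m=m_l\ge1$. The law of large numbers gives $\widehat\sigma_l^2/(p^m|\mathcal I|)\to1/B+\sum_TEh_T^2$ in probability, and $|\mathcal I|\sim\binom B{m+1}(n'/B)^{m+1}$. Since $v$ and $y$ are independent, centered step functions approximate $\tau_T-E[\tau_T\mid y_0,\ldots,y_m]$ in $L^2$. Choose such $h_T$ and a large $B$. By Lemma \ref{lem:tree}, for every $\delta>0$ some fixed test in the dictionary satisfies
\begin{equation}\label{eq:power}
V_l/\widehat\sigma_l\ge(1-\delta)\{2I_m(n')^{m+1}/p^m\}^{1/2}-O_P(1).
\end{equation}

\subsection*{S4\quad The law of a noise column}

Let $\nu$ be the law of $\bX\theta$ for $\theta$ uniform on the unit sphere of $\R^p$. It depends on $\bX$ only through $\bG$. Let $\nu_0$ be the corresponding law for the submatrix $\bX_0$ of the $p-s$ noise columns, whose Gram matrix is $\bG_0$. Given $(\bX_{\A^*},\by,\bG_0)$, the noise columns are the images of a uniform orthonormal basis under a fixed linear map, and each has law $\nu_0$. This is true under both $P$ and $P^\circ$.

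\begin{lemma}\label{lem:compare}
For each $\epsilon>0$ there is $c_0>0$ such that the following holds for $n\le c_0p$, with probability at least $1-p^{-2}$. Every measurable $\phi:\R^n\to[0,1]$ satisfies $\int\phi\,d\nu\le p^\epsilon\int\phi\,d\nu_0+p^{-2}$, and also the inequality with $\nu$ and $\nu_0$ exchanged.
\end{lemma}

\begin{proof}
Take $c_0\le1/16$. By (T3), we may assume that the singular values of $\bX$ and $\bX_0$ lie in $[\sqrt p/2,2\sqrt p]$ and that $\|\bX_{\A^*}\|\le2\sqrt{c_0p}$. For $u\in\R^n$, put $a=u^T\bG^{-1}u$ and $a_0=u^T\bG_0^{-1}u$. The density of $\nu$ is
\[
\frac{\Gamma(p/2)}{\pi^{n/2}\Gamma((p-n)/2)}\det(\bG)^{-1/2}(1-a)_+^{(p-n-2)/2}.
\]
That of $\nu_0$ has $(p-s,\bG_0,a_0)$ in place of $(p,\bG,a)$. The ratios of the gamma factors and of the determinants are bounded above and below by constants depending on $s$.

Woodbury's formula gives $0\le a_0-a\le\|\bX_{\A^*}^T\bG_0^{-1}u\|^2$. The matrix $\bX_{\A^*}^T\bG_0^{-1}\bX$ has $s$ rows and norm at most $16\sqrt{c_0}$. Also, $a$ under $\nu$ and $a_0$ under $\nu_0$ are squared norms of rank-$n$ projections of uniform unit vectors. By concentration on the sphere, the set where $a\le1/4$ and $a_0-a\le Cc_0\log p/p$ has measure at least $1-p^{-2}$ under both laws, with $C$ depending only on $s$. On this set the logarithm of the density ratio is at most $C+Cc_0\log p$ in absolute value. Choose $c_0$ small.
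\end{proof}

\subsection*{S5\quad Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:info}]
Infinite order is covered by Lemma \ref{lem:infinite}. Below we use that the negative part of a log-likelihood ratio has mean at most one under the law in its numerator.

Let $m=0$. Then $\iota_l$ is a sum of $n$ independent marginal log-likelihood ratios of mean $I_0$, plus a conditional log-likelihood ratio of mean $I(\bX_l;\bG^{(l)}\mid\by)$. This mean is $O(1)$ by Lemma \ref{lem:overlap}(a). The last term is thus $O_P(1)$, and the law of large numbers applies.

Let $m\ge1$ and $0<\mu''<\mu'<\mu$. By \eqref{eq:power}, the event $\mathcal E=\{V_l>(\sqrt{2\mu'\log p}+2)\widehat\sigma_l\}$ has $P(\mathcal E)\to1$ for some test. Under $P^\circ$ variable $l$ is noise, so $P^\circ(\mathcal E)\le Cp^{-\mu'}$ by Lemma \ref{lem:tree}. Therefore
\[
P(\iota_l\le\mu''\log p)\le P(\mathcal E^c)+p^{\mu''}P^\circ(\mathcal E)\to0.
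\]
It follows that $E(\mu-\iota_l/\log p)_+\to0$. Lemma \ref{lem:finite} gives $E\iota_l\le(\mu+o(1))\log p$. Together these imply $E|\iota_l/\log p-\mu|\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $\mu=(1-\eta)^{m_l+1}(1-\beta)$ for finite order and $\mu=0$ otherwise. Let $\epsilon=(1-\beta-\mu)/6$, and take $c_1$ small enough for Lemmas \ref{lem:infinite} and \ref{lem:compare}. We claim that any $\phi$ with values in $[0,1]$ satisfies
\begin{equation}\label{eq:claim}
\sup_{\bG,\by}\int\phi(\bG,\by,u)\,\nu(du)\le p^{\beta-1+2\epsilon}\quad\Longrightarrow\quad E\phi(\bG,\by,\bX_l)\to0.
\end{equation}
Under $P^\circ$, column $l$ is exchangeable with any noise column. Lemma \ref{lem:compare} thus gives
\[
E^\circ\phi(\bG,\by,\bX_l)=E^\circ\int\phi\,d\nu_0\le p^{\beta-1+3\epsilon}+2p^{-2}\le p^{\beta-1+4\epsilon}.
\]
For finite order, regard $\phi$ as a function of $\lfloor(1-\eta)n_l^*(\beta)\rfloor$ observations that ignores the extra ones. In either case, Theorem \ref{thm:info} gives
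\[
E\phi\le P\{\iota_l>(\mu+\epsilon)\log p\}+p^{\mu+\epsilon}E^\circ\phi\to0,
\]
which proves \eqref{eq:claim}.

For (b), put $\bar\Phi=\int\Phi(\bG,\by,u)\nu(du)$. The assumption says that $(p-s)E\int\Phi\,d\nu_0\le p^\beta$. By Lemma \ref{lem:compare}, $E\bar\Phi\le Cp^{\beta-1+\epsilon}$, so $P(\bar\Phi>p^{\beta-1+2\epsilon})\to0$. Apply \eqref{eq:claim} to $\Phi\cdot1\{\bar\Phi\le p^{\beta-1+2\epsilon}\}$.

For (a), let $\mathcal U(u)=\{u':S(\bG,\by,u')\ge S(\bG,\by,u)\}$. For every $t$, the set of $u$ with $\nu(\mathcal U(u))\le t$ has $\nu$-measure at most $t$. By \eqref{eq:claim}, $\nu(\mathcal U(\bX_l))>p^{\beta-1+2\epsilon}$ with probability tending to one. Lemma \ref{lem:compare} then gives $\nu_0(\mathcal U(\bX_l))\ge p^{\beta-1+\epsilon}/2$.

Condition on $(\bX_{\A^*},\by,\bG_0)$, which determines $\mathcal U(\bX_l)$. On the preceding event, the number of noise columns in this set has mean at least $p^{\beta+\epsilon}/3$. By (T5), its variance is at most twice its mean. Chebyshev's inequality proves (a).
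\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
A test of order zero selects a given noise variable with probability at most $e^{-t_p}$, by Markov's inequality. Together with Lemma \ref{lem:tree}, this bounds the corresponding probability for the $i$th test by $2e^{-t_p}+C(i,s)p^{-2}$, in all models with at most $s$ active variables. Let $J_p$ be the largest $J\le\sqrt{\log p}$ with $\sum_{i\le J}C(i,J)\le\sqrt p$. Then $J_p\to\infty$, and once $J_p\ge s$,
\[
E|\widehat\A_\beta\setminus\A^*|\le2p^\beta/\sqrt{\log p}+p^{-1/2}.
\]
This proves (a).

For $m_l\ge1$, we have $n'\ge(1+\eta)n_l^*(\beta)\ge\sqrt p$ for large $p$. So (b) follows from \eqref{eq:power} with a small $\delta$. For $m_l=0$, Jensen's inequality gives $Eh\ge Ef-\log E_\otimes e^f$. By (T6) and bounded approximation by step functions, $Eh$ can be made to exceed any number below $I_0$. The law of large numbers gives (b).

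For the last assertion, fix $l\in\A^*$. By minimality, $v$ is not independent of $(y,z)$. Choose bounded Lipschitz functions $a(y,z)$ and $b(v)$ with $Eb=0$ and $E[ab]>0$. After scaling, $|ab|\le1/2$ and $\kappa_0:=E\log(1+ab)>0$. For each variable $j$ put
\[
R_j=\int\prod_{i=1}^n\{1+a(y_i,U^T\bx_{i,-j})b(x_{ij})\}\,dU,
\]
where $U$ is a uniform frame in $\R^{(p-1)\times k}$. By invariance, $R_j$ is an unstructured score. For noise $j$ it has mean one, so with probability at least $1-1/p$ no noise score exceeds $p^2$.

For $j=l$, the logarithm of the integrand is $n(\kappa_0+o_P(1))$ at the true frame. When $n\ge p$, (T3) shows that it is $Cn$-Lipschitz in $U$ with probability tending to one. A ball of small fixed radius has measure at least $e^{-Cp}$, by a covering argument. Hence $\log R_l\ge n\kappa_0/2-Cp>2\log p$ when $n\ge c_2p$. Take the union of the selectors $\{j:R_j>p^2\}$ built from all $l\in\A^*$.
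\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:higher}]
Regard $(y,\bx_\Cs)$ as the response and the other $p-|\Cs|$ variables as the covariates. Assumptions 1 and 2 still hold. The matrix $\bG$ is a function of the new Gram matrix and $\bX_\Cs$. Thus the score of the tuple with $l$ replaced by $j$ is an unstructured score of $j$, and Theorem \ref{thm:lower}(a) applies. In Example \ref{ex:parity} with $s\ge r+2$, at least two active variables lie outside the tuple. The sign change used there gives $m_{l|\Cs}=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:forward}]
Fix $\Cs\subsetneq\A^*$ and suppose that no remaining variable has order zero. Then $E[\bx_{\A^*\setminus\Cs}\mid y,\bx_\Cs]=0$. For a remaining $l$, put $\zeta=E[\bx_{\A^*\setminus(\Cs\cup\{l\})}\mid y,\bx_\Cs,x_l]$. The constant $I_1$ is a quarter of the squared Frobenius norm of $E\zeta\zeta^T$. So the order is one if $\zeta\ne0$. If $\zeta=0$, it is infinite because every tree has a leaf. Hence $\min_lm_{l|\Cs}\in\{0,1,\infty\}$, which gives the three forms of $n^{\rm fw}$.

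For the lower bound, let $\Cs$ attain the maximum for all large $p$. A successful run has a first step that adds some $l\in\A^*\setminus\Cs$. At that step the current set is some $\Cs'\subset\Cs$, and $l$ is ranked above every noise variable. The score $S_{\Cs'}$ is unstructured for the response $(y,\bx_\Cs)$. By Theorem \ref{thm:lower}(a), this ranking has probability $o(1)$ for each of the finitely many pairs $(\Cs',l)$.

For the upper bound, apply $\widehat\A_0$ to the variables outside the current set $\Cs$, with response $(y,\bx_\Cs)$. Add the selected variables, and stop when there are none. By Theorem \ref{thm:upper} and a union bound over the $2^s$ subsets of $\A^*$, with probability tending to one no step selects noise, and every step with $\Cs\ne\A^*$ selects an active variable. When $n^{\rm fw}=p$, use the last assertion of Theorem \ref{thm:upper}.
\end{proof}

\end{document}
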